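# SHARP CONVERGENCE OF NEWTON'S METHOD FOR REAL SCALAR EQUATIONS UNDER THE (γ₀, γ) CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method under Argyros' $(\gamma_0,\gamma)$ condition, taken in integrated form on the ball of radius $1/\gamma$. For real scalar equations we prove that convergence is guaranteed up to the solvability threshold if and only if $\gamma/\gamma_0$ lies outside the interval $(1.8095\ldots,\ 4+2\sqrt3)$. For ratios inside this interval we determine the gap between the scalar convergence and solvability thresholds up to absolute constant factors. For the same ratios we construct, in every nonzero real Banach space, a polynomial operator below the solvability threshold whose Newton sequence ends in a superattracting cycle. We also show that, on the real line, the center-Lipschitz constant can replace the Lipschitz constant in Kantorovich's criterion exactly when their ratio is less than $3+\sqrt{10}$.

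**AMS (MOS) Subject Classification Codes:** 65H05, 65J15, 47J25, 49M15.

**Key Words:** *Newton's method, semilocal convergence, gamma condition, center gamma condition, majorizing sequence, sharp criterion, periodic orbit.*

## 1. Introduction

Let $X$, $Y$ be real Banach spaces, and let $F$ be a Fréchet-differentiable operator from the open ball $D=U(x_0,1/\gamma)\subseteq X$ into $Y$. We ask when the equation

$$F(x)=0 \tag{1.1}$$

can be solved by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Throughout, $F'(x_0)$ is invertible and $\beta=\|F'(x_0)^{-1}F(x_0)\|>0$.

Smale's point estimate [9] for analytic operators was made sharp by Wang and Han [12]. It later took the following form.

**Theorem 1.1** (Wang [10]). *Suppose that $F$ is twice continuously differentiable and*

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\qquad(x\in D). \tag{1.3}$$

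*If $\beta\gamma\le3-2\sqrt2$, then (1.2) converges to a solution of (1.1).*

Argyros [1] introduced a second constant $0<\gamma_0\le\gamma$ and the conditions

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\frac{2\gamma\|x-y\|}{(1-\gamma\|x-x_0\|)^3}, \tag{1.4}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1 . \tag{1.5}$$

He kept the criterion $\beta\gamma\le3-2\sqrt2$, but expected that it could be weakened [1, Remark 2.6]. Weaker sufficient criteria were then given in [2], [4], [7]. Our question is how far such improvements can go.

We impose the conditions for all $x,y\in D$, the largest ball on which (1.4) makes sense. Each of (1.3) and (1.4) implies, by integration or by subdividing the segment,

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\int_0^1\frac{2\gamma\|x-y\|\,dt}{(1-\gamma\|y+t(x-y)-x_0\|)^3}. \tag{1.6}$$

Condition (1.3) does not imply (1.4), since (1.4) with $x=x_0$ gives a bound linear in $\|y-x_0\|$. To cover both conditions, we prove convergence under (1.6) and construct counterexamples that satisfy (1.3) and (1.4).

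Put

$$\theta=\frac{\gamma_0}{\gamma},\qquad b=\beta\gamma_0,\qquad g(t)=t-\frac{t^2}{1-t},\qquad\rho=1-\frac1{\sqrt2}.$$

The function $g$ increases on $(-1,\rho]$ to its maximum $\bar b=3-2\sqrt2$. The *solvability criterion* is

$$b\le\bar b\quad\text{if }\theta>\rho,\qquad\qquad b<g(\theta)\quad\text{if }\theta\le\rho. \tag{1.7}$$

Together with (1.5), it guarantees a solution in $D$ (see [10]). When it fails, the function $g(t)-b$ on $(-\theta,\theta)$ has no zero, although it satisfies (1.3) and (1.5) with $x_0=0$, $\gamma_0=1$. Hence no convergence criterion based on (1.5) and (1.6) can go beyond

$$S(\theta)=g(\min\{\theta,\rho\}).$$

Let $B(\theta)$ be the *convergence threshold on the real line*. This is the supremum of the numbers $b'$ such that (1.2) stays in $D$ and converges to a zero in $D$ whenever $X=Y=\mathbf R$, (1.5) and (1.6) hold with $\gamma_0/\gamma=\theta$, and $b\le b'$. Thus $B\le S$. Define

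$$K(\theta)=\frac{\theta^2}{2\sqrt2\,(\theta-\rho)^3}\quad(\theta>\rho),\qquad K^*=3+\sqrt{10}.$$

We have $K'<0$, $K^*<K(1/2)<10$ and $K(2\rho)=2+2\sqrt2<K^*$. So the equation $K(\theta)=K^*$ has a unique root $\theta_1$, which lies in $(1/2,2\rho)$. The two critical ratios are

$$\theta_0=1-\frac{\sqrt3}2=0.1339\ldots,\qquad\theta_1=0.5526\ldots$$

**Theorem 1.2.**

*(a) Let $X=Y=\mathbf R$, and let $\theta\le\theta_0$ or $\theta\ge\theta_1$. Under (1.5) and (1.6), the solvability criterion (1.7) implies that (1.2) converges to a solution of (1.1). In particular $B(\theta)=S(\theta)$.*

*(b) Let $\theta_0<\theta<\theta_1$. On every real Banach space $X\ne\{0\}$ there is a polynomial operator satisfying (1.3)–(1.6), with $\gamma_0/\gamma=\theta$ and $b<S(\theta)$, for which (1.2) ends in a superattracting cycle of period two.*

*(c) There are absolute constants $C_1,C_2>0$ such that, for $\theta_0<\theta<\theta_1$,*

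$$C_1(\theta-\theta_0)(\theta_1-\theta)^3\le S(\theta)-B(\theta)\le C_2(\theta-\theta_0)(\theta_1-\theta)^3 .$$

Thus, for scalar equations, $\gamma$ may simply be replaced by $\gamma_0$ in the criterion of Theorem 1.1 when $\gamma/\gamma_0\le1/\theta_1=1.8095\ldots$ For every larger ratio this replacement fails in every nonzero real Banach space. We also obtain:

- (i) for every $\theta$, a necessary and sufficient scalar criterion for convergence from all starting points between $x_0$ and the solution (Theorem 2.3);
- (ii) a proof that the usual majorizing sequences cannot yield part (a) for any $\theta<1$ (Remark 2.6);
- (iii) the exact critical ratio on the real line for the Lipschitz and center-Lipschitz conditions studied in [3] (Corollary 3.4).

We know of no published sharp criterion for $\gamma_0<\gamma$. Convergence under a center condition alone was studied by Gutiérrez and Hernández [6]. Cycles of period two are the standard way to show that a local convergence radius is optimal [11], and the principle that their absence forces convergence on an interval is due to Coppel [5]. Extremal univariate functions are also used for worst-case analysis of Newton's method in [8].

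Our convergence results are one-dimensional. In higher dimensions we obtain only upper bounds for the convergence threshold.

## 2. Semilocal Convergence Analysis of Newton's Method on the Real Line

Replacing $F$ by $x\mapsto\pm\gamma_0F(x_0\pm x/\gamma_0)/F'(x_0)$, we may assume that $x_0=0$, $\gamma_0=1$, $F'(0)=1$, $F(0)=-b$ and $D=(-\theta,\theta)$. Set

$$\omega(t)=\frac1{(1-t)^2}-1,\qquad h(t)=g'(t)=1-\omega(t),\qquad L(t)=\frac{2\theta^2}{(\theta-t)^3}.$$

Then $\omega(\theta_0)=1/3$, $\omega(\rho)=1$, and $2\le\omega'<6$ on $[0,\rho]$. For $0\le t<\theta$ the function $L$ increases in $t$, decreases in $\theta$, and satisfies $L\ge\omega'/\theta$. Moreover $K(\theta)=L(\rho)/\omega'(\rho)$.

Let $\mathcal F(b,\theta)$ be the class of normalized functions satisfying (1.5) and (1.6), that is,

$$|F'(x)-1|\le\omega(|x|),\qquad|F'(y)-F'(x)|\le\int_x^yL(|t|)\,dt\qquad(-\theta<x\le y<\theta). \tag{2.1}$$

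From now on we assume (1.7). Then $g(r)=b$ has a unique root $r\in(0,\rho]$, and $r<\theta$. Define

$$T(p)=p+\frac{b-g(p)}{h(p)}\quad(0\le p<r),\qquad t_0=0,\quad t_{n+1}=T(t_n).$$

Since $g$ is strictly concave, $p<T(p)<r$ and $t_n\uparrow r$.

Every $F\in\mathcal F(b,\theta)$ satisfies $F'\ge h$ and $F\ge g-b$ on $[0,r]$. It therefore has exactly one zero $x^*\in(0,r]$. Its Newton map $N(x)=x-F(x)/F'(x)$ is continuous on $[0,r)$.

**Definition 2.1.** For $0\le p<q<r$ and $t\in[p,q]$, let

$$m_{p,q}(t)=\min\Big\{h(p)+\int_p^tL,\ \ h(q)+\int_t^qL,\ \ 1+\omega(t)\Big\},$$

$$\Phi(p,q)=\frac1{q-p}\int_p^qm_{p,q}(t)\,dt-h(p)-h(q).$$

The function $\Phi$ is nondecreasing in $q$. Indeed, substitute $t=p+s(q-p)$ with $0\le s\le1$, and subtract $h(p)+h(q)$ from each term of the minimum. The first and third terms then clearly increase with $q$, and the second has derivative $L(q)-sL(t)\ge0$.

The next lemma produces all our cycles.

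**Lemma 2.2.** *Let $0\le p<r$ and $q=T(p)$. Let $m$ be continuous on $[p,q]$, with $h\le m\le1+\omega$ and $m=h$ at both endpoints. Suppose that the mean of $m$ on $[p,q]$ is at least $h(p)+h(q)$. Then, for some $\lambda\in(0,1]$, the function given by*

$$F(0)=-b,\qquad F'(x)=\begin{cases}1,&x\le0,\\ h(x),&0\le x\le p,\\ (1-\lambda)h(x)+\lambda m(x),&p\le x\le q,\\ h(q),&x\ge q\end{cases} \tag{2.2}$$

*satisfies $N(p)=q$, $N(q)=p$ and the first inequality of (2.1). If $p=t_n$, its Newton sequence from $0$ is $t_0,\dots,t_n,t_{n+1},t_n,t_{n+1},\dots$*

**Proof.** The mean of $h$ on $[p,q]$ is less than $h(p)+h(q)$. Choose $\lambda$ so that the mean of $F'$ equals $h(p)+h(q)$. On $[0,p]$ we have $F=g-b$, and so $N=T$. In particular $F(p)=-h(p)(q-p)$. It follows that $F(q)=h(q)(q-p)$, that is, $N(q)=p$. The bound on $|F'-1|$ is immediate from (2.2). ■

We can now prove the exact criterion.

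**Theorem 2.3.** *Under (1.7), the following statements are equivalent.*

*(a) We have*

$$\Phi(p,T(p))<0\quad\text{for all }p\in[0,r). \tag{2.3}$$

*(b) For every $F\in\mathcal F(b,\theta)$, Newton's method started at any point of $[0,x^*)$ remains in $[0,r)$ and converges to $x^*$.*

**Proof.** Suppose that $\Phi(p,q)\ge0$ for some $p$, where $q=T(p)$. Since $L\ge\omega'=|h'|$, the function $m=m_{p,q}$ satisfies the hypotheses of Lemma 2.2. Both $m$ and $h$ are Lipschitz, with derivatives bounded almost everywhere by $L(t)$. Hence (2.2) belongs to $\mathcal F(b,\theta)$. As $F(p)<0$, we have $p<x^*$, so (b) fails.

Conversely, assume (2.3) and let $F\in\mathcal F(b,\theta)$. Take $p\in[0,x^*)$ and $q=N(p)$. From $0<-F(p)\le b-g(p)$ and $F'(p)\ge h(p)$ we get

$$p<N(p)\le T(p)<r. \tag{2.4}$$

For $t\in[p,q]$, (2.1) bounds $F'(t)$ by each of $F'(p)+\int_p^tL$, $F'(q)+\int_t^qL$ and $1+\omega(t)$. Since $F'\ge h$ at $p$ and $q$, it follows that

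$$F'(t)-F'(p)-F'(q)\le m_{p,q}(t)-h(p)-h(q).$$

Using $F(p)=-F'(p)(q-p)$ and the monotonicity of $\Phi$, we obtain

$$F'(q)\,(p-N(q))=\int_p^q[F'(t)-F'(p)-F'(q)]\,dt\le(q-p)\,\Phi(p,T(p))<0 .$$

Therefore

$$N(N(p))>p\qquad(0\le p<x^*). \tag{2.5}$$

Suppose now that $x^*<z\le N(p)$. Then $x^*<r$ and $N(x^*)=x^*$. By the intermediate value theorem, $z=N(p')$ for some $p'\in[p,x^*)$. By (2.5) and $F(z)>0$,

$$p\le p'<N(z)<z. \tag{2.6}$$

Consider a Newton sequence starting in $[0,x^*)$. By (2.4) and (2.6) it is well defined and remains in $[0,r)$. We may assume that it never hits $x^*$. Let $p_0,p_1,\dots$ be its successive terms to the left of $x^*$. By (2.4) and (2.6), these terms increase. The terms strictly between $p_k$ and $p_{k+1}$ in the sequence decrease and lie in $(x^*,N(p_k)]$. Furthermore,

$$p_{k+1}=N(p_k)\quad\text{or}\quad p_{k+1}=N(N(p_k'))\ \text{ with }p_k\le p_k'<p_{k+1}. \tag{2.7}$$

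If there are only finitely many $p_k$, the sequence eventually decreases to a fixed point of $N$ in $[x^*,r)$, which must be $x^*$.

Otherwise $p_k\uparrow p\le x^*$. If $p<x^*$, then (2.7) gives $N(p)=p$ or $N(N(p))=p$ in the limit, contrary to (2.4) and (2.5). Hence $p=x^*$. Finally $N(p_k)\to x^*$, by continuity if $x^*<r$ and by (2.4) if $x^*=r$. So the whole sequence converges to $x^*$. ■

To make (2.3) explicit, we introduce

$$\chi(\kappa)=\frac{\kappa-\kappa^{-1}+2}{8}.$$

Note that $\chi(K^*)=1$, and that $1/8\le\chi'\le1/4$ on $[1,\infty)$. We also write $c=1/\sqrt2=1-\rho$ and $\delta=\bar b-b$.

**Lemma 2.4.** *Let $0\le p<r$, $q=T(p)$, $u=\rho-p$ and $d=h(p)-h(q)$.*

*(a) Let $M\ge\omega'(q)$ and $\kappa=M(q-p)/d$. Then $M/\omega'(q)\le\kappa\le M/\omega'(p)$, and the function*

$$\tau_M(t)=\min\{h(p)+M(t-p),\ h(q)+M(q-t)\}$$

*has mean $h(q)+2d\,\chi(\kappa)$ on $[p,q]$.*

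*(b) We have $2u\le h(p)\le6u$, $\ \rho-q\ge\rho u/c$, and*

$$1-u-\frac{12\delta}{h(p)^2}\le\frac{2d}{h(p)}\le1-\frac{4\delta}{h(p)^2}. \tag{2.8}$$

**Proof.** (a) The bounds on $\kappa$ follow from the mean value theorem. The graph of $\tau_M$ and the chord joining its endpoints enclose a triangle of vertical height $d(\kappa-\kappa^{-1})/2$. The mean of $\tau_M$ is therefore $h(q)+d/2+d(\kappa-\kappa^{-1})/4$.

(b) The bounds on $h(p)$ follow from $h(\rho)=0$ and $2\le\omega'<6$. Direct computation gives

$$\bar b-g(p)=\frac{2u^2}{c+u},\qquad h(p)=\frac{2u(2c+u)}{(c+u)^2}. \tag{2.9}$$

Hence $\bar q=p+(\bar b-g(p))/h(p)$ satisfies

$$\rho-\bar q=\frac{cu}{2c+u}\ge\frac{cu}{1+c}=\frac{\rho u}c,\qquad\frac{h(\bar q)}{h(p)}=\frac12+\frac{u}{4(2c+u)} .$$

Since $q=\bar q-\delta/h(p)$, we have $q\le\bar q$ and $2\delta/h(p)\le h(q)-h(\bar q)\le6\delta/h(p)$. The claims follow. ■

For $1/2\le\theta\le\theta_1$ put

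$$\varepsilon=\frac{K(\theta)}{K^*}-1\in[0,1). \tag{2.10}$$

As $K'$ is continuous and negative, $\varepsilon$ lies between two absolute positive multiples of $\theta_1-\theta$.

**Theorem 2.5.** *There is an absolute constant $C$ such that, under (1.7), condition (2.3) holds in each of the following cases:*

*(a) $b\le g(\theta_0)=3-5/\sqrt3$;*

*(b) $\theta\ge\theta_1$;*

*(c) $1/2\le\theta<\theta_1$ and $\delta\ge C\varepsilon^3$.*

**Proof.** Let $0\le p<r$ and $q=T(p)$.

(a) Here $q<r\le\theta_0$. The bound $m_{p,q}\le1+\omega$ gives $\Phi(p,q)\le3\omega(q)-1<0$.

For (b) and (c), take $M=L(q)$. Then $m_{p,q}\le\tau_M$, so Lemma 2.4 yields

$$\Phi(p,q)\le2d\,\chi(\kappa)-h(p),\qquad\kappa\le\frac{L(q)}{\omega'(p)}. \tag{2.11}$$

The number $A=\rho/(\theta_1-\rho)$ exceeds $1$, because $\theta_1<2\rho$. For $1/2\le\theta\le\theta_1$, Lemma 2.4(b) gives

$$\frac{L(q)}{\omega'(p)}=K(\theta)\left(\frac{1+u/c}{1+(\rho-q)/(\theta-\rho)}\right)^3\le K(\theta)\,\frac{c+u}{c+Au}\le K(\theta)(1-au), \tag{2.12}$$

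where $a=(A-1)/(c+A\rho)>0$.

(b) If $\theta=\theta_1$, then (2.12) gives $\kappa<K^*$. The same holds for larger $\theta$, since $L(q)$ decreases in $\theta$. Thus $\chi(\kappa)<1$. As $2d\le h(p)$ by (2.8), we get $\Phi(p,q)<0$.

(c) If $au\ge\varepsilon$, then $\kappa\le K^*(1-\varepsilon^2)$ and we conclude as in (b). Otherwise $h(p)<6\varepsilon/a$. With $C=18/a^2$, estimate (2.8) gives $2d\le(1-2\varepsilon)h(p)$. Also $\chi(\kappa)\le1+K^*\varepsilon/4\le1+2\varepsilon$. By (2.11), $\Phi(p,q)\le-4\varepsilon^2h(p)<0$. ■

**Remark 2.6.** The usual majorizing sequences use $\gamma_0$ to bound the inverse and $\gamma$ to bound the Taylor remainder, except possibly at the first step. Such a sequence is increasing, stays below $\min\{\theta,\rho\}$, and satisfies $s_1=b$, $s_2\ge t_2$ and

$$h(s_n)(s_{n+1}-s_n)\ge\int_{s_{n-1}}^{s_n}(s_n-t)L(t)\,dt\qquad(n\ge2).$$

The recursion [1, (2.4)] is of this type. Put $E_n=h(s_n)(s_{n+1}-s_n)+g(s_n)-b$. Then $E_1\ge0$, and Taylor's formula gives

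$$E_n-E_{n-1}\ge\int_{s_{n-1}}^{s_n}(s_n-t)(L-\omega')(t)\,dt\ge(\theta^{-1}-1)(s_n-s_{n-1})^2 .$$

Since $s_2-s_1\ge b^2$ and $\lim E_n\le S(\theta)-b$, such a sequence exists only if

$$b+(\theta^{-1}-1)b^4\le S(\theta).$$

So this technique stops strictly short of $S(\theta)$ for every $\theta<1$.

## 3. Cycles of Newton's Method Below the Solvability Threshold

Write $x_+=\max\{x,0\}$. Let $\mathcal K$ be the set of functions $\varphi:\mathbf R\to\mathbf R$ such that

$$|\varphi(x)-1|\le\omega(x_+),\qquad|\varphi(y)-\varphi(x)|\le L(x_+)(y-x)\qquad(x\le y<\theta). \tag{3.1}$$

If $F'\in\mathcal K$, then $F$ satisfies (1.4) and (1.5) on $(-\theta,\theta)$, and hence also (1.6).

**Lemma 3.1.** *Let $0\le p<r$, $q=T(p)$, $M=L(p)$ and $m=\min\{\tau_M,1+\omega\}$. Suppose that $M\ge\omega'(q)$, and that the mean of $m$ on $[p,q]$ is at least $h(p)+h(q)$. Suppose also that either*

*(i) $\theta\le\rho$, or*

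*(ii) $\theta\le2\rho$ and $m\le2/3$.*

*Then Lemma 2.2 applies to $m$, and the resulting function satisfies $F'\in\mathcal K$.*

**Proof.** Since $M\ge\omega'(q)$, we have $m\ge h$, with equality at $p$ and $q$. So Lemma 2.2 applies, and $\varphi=F'$ is $M$-Lipschitz on $[p,q]$. The first inequality of (3.1) is clear. As $\varphi$ is constant on each side of $[0,q]$, it remains to prove the second for $0\le x<y\le q$ with $x<p$.

By the convexity of $\omega$, formula (2.9) and $\theta\le2\rho$,

$$\frac{\varphi(x)-\varphi(y)}{y-x}\le\frac{h(x)-h(y)}{y-x}\le\frac{h(x)}{\rho-x}\le\frac{2(1+c)}{(1-x)^2}=\frac1{\rho(1-x)^2}\le L(x).$$

We must still show that $\varphi(y)-\varphi(x)\le G(x)$, where $G(s)=L(s)(y-s)$. This is trivial for $y\le p$, so let $y>p$. We have

$$G'(s)=L(s)\left[\frac{3(y-s)}{\theta-s}-1\right],$$

and the bracket decreases in $s$. If $3(y-x)\le\theta-x$, then $G$ decreases on $[x,p]$, so that

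$$\varphi(y)-\varphi(x)\le\varphi(y)-\varphi(p)\le G(p)\le G(x).$$

Assume instead that $3(y-x)>\theta-x$. Then $G(x)\ge2/3$, which settles case (ii).

In case (i), convexity gives $\omega(t)\le t/\rho$ on $[0,\rho]$. Hence $\varphi(y)-\varphi(x)\le\omega(x)+\omega(y)\le(x+y)/\theta$. With $\xi=x/\theta$ and $(1-\xi)^{-2}\ge1+2\xi$, we obtain

$$G(x)-\frac{x+y}\theta=\frac{y-x}{\theta}\left[\frac2{(1-\xi)^3}-1\right]-2\xi\ge\frac13\left[\frac2{(1-\xi)^2}-1-5\xi\right]\ge\frac{1-\xi}3>0 .\qquad■$$

**Theorem 3.2.** *There is an absolute constant $C_1>0$ with the following property. For each $\theta\in(\theta_0,\theta_1)$ there are*

$$0<b\le S(\theta)-C_1(\theta-\theta_0)(\theta_1-\theta)^3$$

*and a function $F$ of the form (2.2), with $F'\in\mathcal K$ and $p=t_n$ for some $n$, whose Newton sequence from $0$ ends in the cycle $\{t_n,t_{n+1}\}$.*

**Proof.** *Case 1: $\theta_0<\theta\le\rho$.* Put $\eta=\theta-\theta_0$ and $s=\eta/400$. Choose $b=g(\theta-s)$, so that $r=\theta-s$.

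Since $\omega'\ge2$ and $h\le1$, Taylor's formula gives $r-t_{k+1}\ge(r-t_k)^2$. Let $p=t_n$ be the first term with $r-p\le s$, and let $q=T(p)$. Then $n\ge1$, and so $r-p>s^2$. As $h$ is concave and $h(r)\ge0$,

$$q-p=\frac1{h(p)}\int_p^rh\ge\frac{r-p}2>\frac{s^2}2 .$$

Let $M=L(p)$. Then $M\ge2/\rho>6>\omega'(q)$. From $\theta-p\le2s$ and $\theta>1/8$ we get

$$M(q-p)\ge\frac{\theta^2}{8s}>\frac1{512s}.$$

Put $H=1+\omega(p)\le2$. The function $m$ of Lemma 3.1 is at least $\min\{\tau_M,H\}$. Subtracting from $H$ the two triangles cut off by $\tau_M$, we find

$$\frac1{q-p}\int_p^qm\ge H-\frac{(H-h(p))^2+(H-h(q))^2}{2M(q-p)}. \tag{3.2}$$

The right side is at least $H-2048s$. On the other hand,

$$H-h(p)-h(q)\ge3\omega(p)-1\ge6(p-\theta_0)\ge6(\eta-2s)=2388s .$$

So Lemma 3.1(i) applies. Finally, $h(t)\ge2(\rho-t)$ gives

$$S(\theta)-b=\int_{\theta-s}^\theta h\ge s\,[2(\rho-\theta)+s]\ge\frac{\rho-\theta_0}{400^2}\,(\theta-\theta_0).$$

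*Case 2: $1/2\le\theta<\theta_1$.* With $\varepsilon$ as in (2.10), put $s=\varepsilon/200$ and $b=\bar b-s^3$. By (2.9), $2(\rho-r)^2\le s^3$, so $\rho-r<s$.

Let $p=t_n$ be the first term with $u=\rho-p\le s$, and let $q=T(p)$. Then $n\ge1$, and Lemma 2.4(b) applied to $t_{n-1}$ gives $u>s/3$. Hence $h(p)>2s/3$, and (2.8) yields

$$2d\ge(1-28s)\,h(p).$$

Let $M=L(p)$. Since $\theta-\rho>1/5$,

$$\frac M{\omega'(\rho)}=K(\theta)\Big(1+\frac u{\theta-\rho}\Big)^{-3}\ge K^*(1+\varepsilon)(1-15s)\ge K^*\Big(1+\frac\varepsilon2\Big).$$

Thus $M>\omega'(q)$, and the number $\kappa$ of Lemma 2.4 satisfies $\chi(\kappa)\ge1+K^*\varepsilon/16\ge1+\varepsilon/3$. It follows that

$$2d\,\chi(\kappa)\ge(1-0.14\,\varepsilon)(1+\varepsilon/3)\,h(p)>h(p).$$

By Lemma 2.4(a), the mean of $\tau_M$ exceeds $h(p)+h(q)$. Moreover $M\le K(\theta)\omega'(\rho)<60$, so $\tau_M\le66u<2/3$. Hence $m=\tau_M$, and Lemma 3.1(ii) applies. Here $S(\theta)-b=(\varepsilon/200)^3$.

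*Case 3: $\rho<\theta<1/2$.* Use the function constructed for $\theta=1/2$. Its orbit lies in $[0,\rho)$, and (3.1) remains valid when $\theta$ decreases. Here $S(\theta)-b$ is a positive absolute constant.

The three lower bounds for $S(\theta)-b$ give the constant $C_1$. ■

These cycles do not depend on the corners of $F'$, and they can be made stable.

**Lemma 3.3.** *Let $F$ be as in Theorem 3.2. For every sufficiently small $\zeta>0$ there is a real polynomial $P$ such that:*

*(a) $P$ satisfies (1.3)–(1.6) with $x_0=0$, $\gamma_0=1+\zeta$ and $\gamma=(1+\zeta)/\theta$;*

*(b) $P$ has the same Newton sequence from $0$ as $F$, this sequence lies in $U(0,1/\gamma)$, and its cycle is superattracting.*

**Proof.** Take $\zeta$ so small that $t_{n+1}<\theta/(1+\zeta)$. The set $\mathcal K$ is closed under averaging. It is also invariant under $\varphi\mapsto\varphi\circ\sigma$ whenever $\sigma$ is nondecreasing and 1-Lipschitz with $\sigma(x)\le x$.

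For $\nu>0$, let $\sigma_\nu(x)$ be $x$ minus the length of $(-\infty,x]\cap[p-2\nu,p+\nu]$. Convolve $F'\circ\sigma_\nu$ with a smooth probability density supported in $[0,\nu]$. The result $\varphi_\nu$ is smooth, belongs to $\mathcal K$, is constant near $p$, and tends uniformly to $F'$ as $\nu\to0$. Let $F_\nu$ be its primitive with $F_\nu(0)=-b$.

Choose a polynomial within $\nu$ of $F_\nu$ in $C^2[-\theta,\theta]$. Add to it a Hermite interpolation polynomial, of degree bounded independently of $\nu$, so that the sum $P$ satisfies

$$P(t_k)=F(t_k),\quad P'(t_k)=F'(t_k)\quad(0\le k\le n+1),\qquad P''(p)=0 .$$

The interpolation data of the correction tend to zero with $\nu$, and the nodes are fixed. So for small $\nu$ we have $|(P-F_\nu)''|\le2\zeta$ on $[-\theta,\theta]$. Also $(P-F_\nu)'(0)=0$.

Hence $P$ satisfies (1.4) and (1.5) up to the additional terms $2\zeta|x-y|$ and $2\zeta|x|$. Multiplying $\gamma_0$ and $\gamma$ by $1+\zeta$ increases the right sides by at least these amounts. Letting $y\to x$ in (1.4) gives (1.3), which completes (a).

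The interpolation conditions preserve the Newton sequence. The Newton map of $P$ has derivative $PP''/(P')^2$, which vanishes at $p$. This proves (b). ■

**Proof of Theorem 1.2.** (a) If $\theta\le\theta_0$, then (1.7) gives $b<g(\theta_0)$. So in both cases the claim follows from Theorems 2.5 and 2.3.

(b) Take $P$ from Lemma 3.3, with $\zeta$ so small that $(1+\zeta)b<S(\theta)$. Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$, and set

$$\widehat F(x)=x-e^*(x)e+P(e^*(x))\,e,\qquad x_0=0 .$$

Then $\widehat F'(0)=I$, $\|\widehat F(0)\|=b$, and

$$\|\widehat F'(x)-\widehat F'(y)\|=|P'(e^*(x))-P'(e^*(y))|.$$

Since $|e^*(x)|\le\|x\|$, the operator $\widehat F$ satisfies (1.3)–(1.6) with the same constants as $P$. Its Newton map is $x\mapsto N(e^*(x))e$, where $N$ is the Newton map of $P$. It therefore inherits the superattracting cycle.

(c) The lower bound is Theorem 3.2. For $\theta_0<\theta\le1/2$, Theorems 2.5(a) and 2.3 give

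$$S(\theta)-B(\theta)\le S(\theta)-g(\theta_0)\le\tfrac23(\theta-\theta_0).$$

For $1/2\le\theta<\theta_1$, Theorems 2.5(c) and 2.3 give $S(\theta)-B(\theta)\le C\varepsilon^3$. Together these prove the upper bound. ■

The constant $3+\sqrt{10}$ appears directly in Kantorovich's setting.

**Corollary 3.4.** *Let $0<L_0\le L_1$. Consider the differentiable real functions $F$ on $[x_0-1/L_0,\,x_0+1/L_0]$ such that $F'(x_0)\neq0$, $L_0\beta\le1/2$ and*

$$\left|\frac{F'(x)-F'(x_0)}{F'(x_0)}\right|\le L_0|x-x_0|,\qquad\left|\frac{F'(x)-F'(y)}{F'(x_0)}\right|\le L_1|x-y| .$$

*Newton's method from $x_0$ converges to a zero for all these functions if and only if $L_1/L_0<3+\sqrt{10}$.*

**Proof.** Normalize so that $L_0=1$. The proofs of Lemma 2.2, Theorem 2.3 and Lemma 2.4(a) apply unchanged with $\omega(t)=t$, $g(t)=t-t^2/2$, $\rho=1$ and $L\equiv L_1$. For $M=L_1$ we now have $\kappa=L_1$. Also $2d\le h(p)$, with equality when $b=1/2$. Hence

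$$\Phi(p,T(p))\le h(p)\,[\chi(L_1)-1].$$

This gives convergence if $L_1<K^*$. If $b=1/2$ and $p=t_n$ with $n$ large, then $\tau_M<1$, and the displayed inequality is an equality. So for $L_1\ge K^*$, Lemma 2.2 produces a cycle that is reached from $0$. ■

We close with an example in which the cycle begins after one step.

**Example 3.5.** Let $X=Y=\mathbf R$, $\gamma_0=1$, $\gamma=4$ and $\beta=1/7$. Then $b=1/7<S(1/4)=1/6$. Take $p=t_1=1/7$ and $q=t_2=29/161$. We have

$$h(p)=\frac{23}{36},\qquad h(q)=\frac{8927}{17424},\qquad H=\frac{49}{36},\qquad M=L(p)=\frac{2744}{27}.$$

The right side of (3.2) exceeds $1.19$, while $h(p)+h(q)<1.16$. By Lemma 3.1(i) there is a strictly increasing function satisfying (1.4) and (1.5) whose Newton sequence is

$$0,\ \frac17,\ \frac{29}{161},\ \frac17,\ \frac{29}{161},\ \dots$$

Together with Theorem 2.5(a), this gives $0.113<B(1/4)<0.143$. For the same ratio, the criterion of [1] requires $b\le0.0428\ldots$
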